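# The Price of Synchrony in Timely Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server (PS) that ends each iteration with the earliest $k$ of $n$ clients saves time, but it never sees the data of clients that are always late. We determine how fast synchronous iterations can train a model, and how much they lose to asynchronous operation. We treat smooth, strongly convex problems with condition number $1+\kappa$, exact gradients, unrelated client losses, and fixed client-specific response times. Our measure is the worst-case time per $e$-fold error reduction at high accuracy, optimized over randomized zero-respecting protocols. For every profile of response times, we find the optimal synchronous time within a universal constant and the optimal asynchronous time exactly. When $\kappa\ge n/8$, the synchronous bound is attained by an accelerated method that draws $k=n-\lfloor nU^2\rfloor$ with $U$ uniform, whatever the profile. The largest ratio of the two times has order $\sqrt{\log\min\{n,\kappa\}}+\log\log(n/\kappa)$, with logarithms truncated below at one. Unlimited local training changes either time by at most a factor of five.

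## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that stay with the clients [1]. Training usually proceeds in synchronous iterations, which are kept short by dropping the slowest replies [2]. Buyukates and Ulukus [3] study this practice through the age of information. Their PS waits for $m$ available clients and aggregates the earliest $k$ updates. Their clients have identically distributed delays, so the earliest $k$ form a uniform sample, and they conclude that timeliness need not harm convergence.

That argument fails when clients differ in speed. Suppose that one client has a slow link and data unlike anyone else's. A fixed $k<n$ never hears from this client and learns the wrong model, while $k=n$ makes every iteration slow. Such bias has been observed in deployed systems and is one reason for adopting asynchronous FL [4]. We therefore ask how many clients the PS should wait for, and how much it loses by working in iterations at all.

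The closest earlier work is [5], which shows that stochastic gradient descent with the fastest workers is optimal up to logarithms in many regimes when all workers sample one objective. For different objectives, the time bounds in [6], [7] charge every step for the slowest worker, and the lower bound of [6] constrains only the smoothness of the total loss. Gradient sliding [8], nonuniform sampling [9], and multi-timescale primal-dual methods [10] visit different components at different frequencies. The bounds in [10] involve averages of the update periods and of their squares. Acceleration under one common delay is studied in [11], and [12] synthesizes methods for delayed gradients numerically. Without delays, the exact optimal rate is known [13], [14]. To our knowledge, none of these works determines the optimal time of synchronous iterations with unrelated client losses, or its ratio to the asynchronous optimum.

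In this work, we determine both for smooth, strongly convex losses with exact gradients. Theorem 1 shows that one distribution of $k$ preserves the $O(\sqrt\kappa)$ iteration count of full participation. It holds for any joint delay law that is i.i.d. across iterations, provided that the PS knows each client's participation probability. For fixed response times and zero-respecting protocols, Theorem 2 gives the optimal synchronous time within a universal constant. Theorem 3 gives the asynchronous benchmark exactly, as a function of the clients' ages. Our main result, Theorem 4, determines the largest ratio of the two for all $n$ and $\kappa$. For $\kappa\ge n$ it is $\Theta(\sqrt{\log n})$, whereas the best fixed $k$ can lose a factor of order $\sqrt n$.

We borrow several ideas. The synchronous update is a variant of random gradient extrapolation [15], with square-root sampling as in [9] and reweighting of a random truncation as in [16]. The asynchronous update uses wave variables from teleoperation [17], which were applied to distributed optimization in [18]. Our hard functions extend the chain of [14] to long-range links, and for local training we split a chain between clients as in [19].

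## II. System Model

There are $n\ge2$ clients, and the PS seeks the minimizer $\theta^*$ of
$$L(\theta)=\frac\mu2\|\theta\|^2+\sum_{j=1}^nL_j(\theta),\qquad \mu=\frac n\kappa,\quad \kappa\ge1. \tag{1}$$
Each $L_j$ is convex with a $1$-Lipschitz gradient and does not change over time. No similarity between clients is assumed. After scaling, (1) describes any average of $n$ losses that are each $\lambda$-strongly convex and $\lambda(1+\kappa)$-smooth. The dimension is unrestricted, and we allow $\theta\in\ell^2$ as in [20].

Define
$$B_j(y)=L_j(y)-L_j(\theta^*)-\langle\nabla L_j(\theta^*),y-\theta^*\rangle\ge0.$$
Like every convex $1$-smooth function [20, Thm. 2.1.5], it satisfies
$$B_j(z)\ge B_j(y)+\langle\nabla B_j(y),z-y\rangle+\tfrac12\|\nabla B_j(z)-\nabla B_j(y)\|^2. \tag{2}$$

Time is slotted. If the PS sends a query $y$ to client $j$ in slot $t$, it receives $L_j(y)$ and $\nabla L_j(y)$ in slot $t+\tau_j$. Unless stated otherwise, the response times are fixed integers $\tau_1\ge\dots\ge\tau_n\ge1$. Thus, client $1$ is the slowest. We put $\tau_{n+1}=0$.

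A *synchronous* protocol works in iterations. It sends queries only at the start of an iteration, ends the iteration whenever it likes, and discards all pending queries. An *asynchronous* protocol may query any client in any slot. Both may be randomized and adaptive, may send different models to different clients, and know $n$, $\kappa$, and the response times.

As in [6], [21], protocols are *zero-respecting*: every query and the output are supported on coordinates that are nonzero in some reply already received. This includes all methods that start at zero and form linear combinations of replies.

Let $t(\epsilon)$ be the smallest worst-case expected running time of a protocol whose output satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon^2\|\theta^*\|^2$ for all admissible losses. The *training time constant* is
$$\limsup_{\epsilon\to0}\frac{t(\epsilon)}{\ln(1/\epsilon)}.$$
We denote it by $T_{\rm syn}$ and $T_{\rm asy}$ for the two classes. The *price of synchrony* is the supremum of $T_{\rm syn}/T_{\rm asy}$ over all response times.

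The age of client $j$ is $\Delta_j(t)=t-u_j(t)$, where $u_j(t)$ is the sending slot of the latest query that it has answered by slot $t$. We set $u_j(t)=-1$ before the first reply.

Our results use the increasing functions
$$\psi(u)=\frac{(e^u-1)^2}{2e^u-1},\qquad h(x)=\frac1{\psi^{-1}(1/x)}=\frac{-1}{\ln\big(1-(1+x)^{-1/2}\big)}.$$
Let $\chi(u)=\cosh u-1$. Since $e^u\le2e^u-1\le2e^u$ for $u\ge0$,
$$u^2/2\le\chi(u)\le\psi(u)\le\min\{2\chi(u),\,e^u-1\}. \tag{3}$$
The lower bounds in (3) and the inequality $-\ln(1-s)\ge s$ give
$$\max\Big\{\sqrt{x/2},\ \frac1{\ln(2+2/x)}\Big\}\le h(x)\le\sqrt{1+x}. \tag{4}$$

## III. Training Time Analysis

### A. Earliest $k$ With a Random $k$

We first describe the update for a general participation pattern. Fix $M\ge2$, and put $\alpha=1-1/M$ and $\eta=1/(\mu M)$. In iteration $t$, the PS uses a random subset $\mathcal A_t$ of a fixed set $\mathcal J\subseteq[n]$. This subset is independent of the past, and $\pi_j=\Pr[j\in\mathcal A_t]$. Participation may be arbitrarily correlated across clients.

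The PS stores a gradient $g_j$ for every client and a point $z_j$ for every $j\in\mathcal J$. After one preliminary iteration with all clients, it sets $\theta_0=z_j=0$ and $g_j=\nabla L_j(0)$. In iteration $t$, it computes
$$w=\alpha\theta_{t-1}-\eta\sum_{j=1}^ng_j,\qquad y_j=z_j+\frac{w-z_j}{M\pi_j}, \tag{5}$$
and sends $y_j$ to each $j\in\mathcal J$. With $\delta_j=\nabla L_j(y_j)-g_j$, the new model is
$$\theta_t=w-\eta d,\qquad d=\sum_{j\in\mathcal A_t}\frac{\delta_j}{\pi_j}. \tag{6}$$
For $j\in\mathcal A_t$, it then replaces $(z_j,g_j)$ by $(y_j,\nabla L_j(y_j))$. Clients outside $\mathcal J$ enter only through their stored gradients.

We track the potential after iteration $t$ and the outside error at the start of iteration $t$:
$$V_t=\|\theta_t-\theta^*\|^2+\frac2\mu\sum_{j\in\mathcal J}B_j(z_j),\qquad e_t=\sum_{j\notin\mathcal J}\big(g_j-\nabla L_j(\theta^*)\big).$$
Smoothness gives $V_0\le(1+\kappa)\|\theta^*\|^2$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

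**Lemma 1.** *Suppose that $\pi_j\ge2/M$ for $j\in\mathcal J$ and*
$$|\{j\in\mathcal J:\pi_j\le p\}|\le\mu M^2p^2/16\quad\text{for all }p>0. \tag{7}$$
*Then $\mathbb E_tV_t\le\alpha V_{t-1}+\|e_t\|^2/(M\mu^2)$.*

**Proof:** Write $\tilde v=v-\theta^*$ for any point $v$, and let $G=\sum_{j=1}^n(g_j-\nabla L_j(\theta^*))$. Since $\sum_j\nabla L_j(\theta^*)=-\mu\theta^*$, we have $\tilde w=\alpha\tilde\theta_{t-1}-\eta G$. Taking the inner product with $2\tilde w$ and using $2\langle\tilde\theta_{t-1},\tilde w\rangle\le\|\tilde\theta_{t-1}\|^2+\|\tilde w\|^2$ gives
$$\|\tilde w\|^2\le\alpha\|\tilde\theta_{t-1}\|^2-\|\tilde w\|^2/M-2\eta\langle G,\tilde w\rangle.$$
Also, $G+\mathbb E_td=e_t+\sum_{j\in\mathcal J}\nabla B_j(y_j)$, and
$$-\|\tilde w\|^2/M-2\eta\langle e_t,\tilde w\rangle\le\|e_t\|^2/(M\mu^2).$$
Expanding (6) therefore yields
$$\mathbb E_t\|\tilde\theta_t\|^2\le\alpha\|\tilde\theta_{t-1}\|^2+\frac{\|e_t\|^2}{M\mu^2}-2\eta\sum_{j\in\mathcal J}\langle\nabla B_j(y_j),\tilde w\rangle+\eta^2\mathbb E_t\|d\|^2. \tag{8}$$

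Put $s=1/(M\pi_j)\le1/2$, so that $s\tilde w=s\tilde y_j+(1-s)(y_j-z_j)$. Convexity and (2) give
$$s\langle\nabla B_j(y_j),\tilde w\rangle\ge B_j(y_j)-(1-s)B_j(z_j)+\tfrac14\|\delta_j\|^2.$$
Let $z_j^+$ be the stored point after the iteration. Multiplying by $2\pi_j/\mu$, we obtain
$$2\eta\langle\nabla B_j(y_j),\tilde w\rangle\ge\frac2\mu\big(\mathbb E_tB_j(z_j^+)-\alpha B_j(z_j)\big)+\frac{\pi_j}{2\mu}\|\delta_j\|^2. \tag{9}$$

We bound $\mathbb E_t\|d\|^2$ by a Hardy-type inequality. Two clients participate together with probability at most $\min\{\pi_i,\pi_j\}$. Hence, with sums over $\mathcal J$,
$$\mathbb E_t\|d\|^2\le\sum_{i,j}\frac{\|\delta_i\|\|\delta_j\|}{\max\{\pi_i,\pi_j\}}\le\sum_i\|\delta_i\|^2\sum_jK_i(\pi_j),\qquad K_i(p)=\frac{(\pi_i/p)^{3/2}}{\max\{\pi_i,p\}}.$$
The second step uses $2ab\le\lambda a^2+b^2/\lambda$ with $\lambda=(\pi_i/\pi_j)^{3/2}$. Since $K_i$ decreases to zero, (7) and integration by parts give
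$$\sum_jK_i(\pi_j)\le\frac{\mu M^2}{16}\int_0^\infty2pK_i(p)\,dp=\frac{\mu M^2}{2}\pi_i.$$
Thus, $\eta^2\mathbb E_t\|d\|^2\le\sum_i\pi_i\|\delta_i\|^2/(2\mu)$. Substituting this and (9) into (8) proves the claim. ∎

For the identical clients of [3], $\pi_j=k/n$, and Lemma 1 applies with $\mathcal J=[n]$ and $M=4\sqrt\kappa\,n/k$. If $Y$ is the iteration time, the resulting time constant is at most $2M\,\mathbb E[Y]$. The average age in [3, Thm. 1] is at least $n\mathbb E[Y]/(2k)$, so the time constant is at most $16\sqrt\kappa$ times that age.

Next, we show that randomizing $k$ enforces (7) however unequal the clients are.

**Theorem 1.** *Let the finite response times have any joint law, i.i.d. across iterations, with ties broken by index. Put $M=6\sqrt\kappa$. In each iteration, draw an independent $U$ uniform on $[0,1)$. Set $k=n$ if $U<2/M$, and otherwise set*
$$k=n-\lfloor nU^2\rfloor. \tag{10}$$
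*Let $\mathcal J=[n]$, let $\mathcal A_t$ be the earliest $k$ clients, and suppose that the PS knows the resulting $\pi_j$. Then (5)–(6) satisfy*
$$\mathbb E\|\theta_t-\theta^*\|^2\le(1+\kappa)\Big(1-\frac1{6\sqrt\kappa}\Big)^t\|\theta^*\|^2.$$

**Proof:** Clearly $\pi_j\ge2/M$. Given the arrival order, the $i$th last client participates with probability at least $\Pr[nU^2<i]=\sqrt{i/n}$. Any $m$ clients occupy distinct positions, so their probabilities $\pi_j$ sum to at least
$$\sum_{i=1}^m\sqrt{i/n}\ge\tfrac23m\sqrt{m/n}.$$
If each has $\pi_j\le p$, then $m\le9np^2/4=\mu M^2p^2/16$. Lemma 1 now applies with $e_t=0$. ∎

### B. The Optimal Synchronous Time

For the converse, we need a loss that reveals coordinates at a limited speed. Given $\rho>0$, let $\xi\in\ell^2$ have entries $\xi_m=\sqrt{1-e^{-2\rho}}\,e^{-\rho m}$, $m\ge0$. Write $\xi_I$ for its restriction to an index set $I$. Then $\|\xi_{[t,\infty)}\|=e^{-\rho t}$.

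**Lemma 2.** *For every $\rho>0$ and integer $A\ge1$, there is a convex $1$-smooth function $\varphi$ on $\ell^2$ with $\nabla\varphi(\xi)=-\psi(\rho A)\xi$ and the following property. For every integer $t\ge0$, if $y$ is supported on $[0,t)$, then $\nabla\varphi(y)$ is supported on $[0,t+A)$.*

**Proof:** Put $r=e^{-\rho A}$, $\Lambda=1/(r(2-r))$, $c=(1-r)\Lambda$, and $\nu=\psi(\rho A)$. Direct substitution gives
$$\nu=(1-r)c,\qquad 1+\nu=\Lambda,\qquad 1-rc=r\Lambda.$$
For $s\ge0$, let $v_s=c\,(\xi_{[s+A,\infty)}-r\,\xi_{[s,\infty)})$. This vector equals $-rc\,\xi$ on $[s,s+A)$ and $\nu\xi$ on $[s+A,\infty)$. Let $\mathcal K$ be the closed convex hull of all $v_s$, and define
$$\varphi(y)=-\nu\langle\xi,y\rangle+\max_{v\in\mathcal K}\Big\{\langle v,y-\xi\rangle-\tfrac12\|v\|^2\Big\}.$$
This function is convex, and $\nabla\varphi(y)=-\nu\xi+\Pi_{\mathcal K}(y-\xi)$, where $\Pi_{\mathcal K}$ is the projection. Hence it is $1$-smooth. Since $v_s\to0$, we have $0\in\mathcal K$ and $\nabla\varphi(\xi)=-\nu\xi$.

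Let $y$ be supported on $[0,t)$. Let $v$ be the projection of $y-\xi$ on the convex hull of $v_0,\dots,v_t$, and put $\zeta=v+\xi-y$. Then $\langle\zeta,v_s-v\rangle\ge0$ for $s\le t$. The form of $v_0,\dots,v_t$ shows that
$$\zeta_m\ge r\Lambda\xi_m\quad(m\ge t),\qquad \zeta_m=\Lambda\xi_m\quad(m\ge t+A).$$
For $s>t$, it follows that
$$\begin{aligned}\langle\zeta,v_s-v\rangle&\ge\langle\zeta,v_s-v_t\rangle=c\,\langle\zeta,\ r\xi_{[t,s)}-\xi_{[t+A,s+A)}\rangle\\&\ge c\Lambda\big(r^2\|\xi_{[t,s)}\|^2-\|\xi_{[t+A,s+A)}\|^2\big)=0.\end{aligned}$$
Thus, $v=\Pi_{\mathcal K}(y-\xi)$. Finally, $-\nu\xi+v$ vanishes on $[t+A,\infty)$. ∎

**Theorem 2.** *For all $n$, $\kappa$, and fixed response times,*
$$S\le T_{\rm syn}\le50\,S,\qquad S=\sum_{j=1}^n(\tau_j-\tau_{j+1})\,h\Big(\frac{\kappa j}{n}\Big). \tag{11}$$
*The upper bound is attained by earliest-$k$ iterations. If $\kappa\ge n/8$, rule (10) suffices, and the update needs only the order of the response times.*

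**Proof:** For the lower bound, split the model into $n$ orthogonal copies of $\ell^2$. On copy $j$, give each of the clients $1,\dots,j$ the function of Lemma 2 with $A=1$ and $\rho=1/h(j/\mu)$. Give the other clients zero. A client's loss is the sum over the copies, which is convex and $1$-smooth. Since $j\psi(\rho)=\mu$, the minimizer on copy $j$ is the corresponding unit vector $\xi$. Hence $\|\theta^*\|^2=n$.

Fix any run, of total duration $Y$, and let $N_j$ count its iterations of length at least $\tau_j$. Only these iterations can contain a reply from clients $1,\dots,j$. By Lemma 2, the output on copy $j$ is supported on $[0,N_j)$, so its error is at least $e^{-N_j/h(j/\mu)}$. Moreover,
$$Y\ge\sum_j(\tau_j-\tau_{j+1})N_j\ge S\min_j\frac{N_j}{h(j/\mu)}.$$
Every run therefore has $\|\hat\theta-\theta^*\|^2\ge e^{-2Y/S}\|\theta^*\|^2/n$. Jensen's inequality gives $t(\epsilon)\ge S\ln(1/(\epsilon\sqrt n))$.

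For the upper bound, take $M=6\sqrt\kappa$ and $\mathcal J=\{j\in[n]:j\ge\mu/8\}$. Draw $k$ by (10), and let $\mathcal A_t$ be the members of $\mathcal J$ among the earliest $k$. Then $\pi_j=\sqrt{j/n}$, so (7) holds and $M\pi_j\ge6/\sqrt8>2$.

The clients $j<\mu/8$, which exist only when $\kappa<n/8$, follow a calendar. Let $P_j$ be the largest power of two not exceeding $M\ln(\mu/j)$. Whenever $P_j$ divides $t$, the PS sends $\theta_{t-1}$ to client $j$, extends the iteration until it replies, and stores the reply as $g_j$. The set $\mathcal A_t$ is left unchanged.

Put $\beta=1-1/(2M)$. We show by induction that $\mathbb EV_t\le\beta^tV_0$. At the start of iteration $t$, the stored gradient of a calendar client $j$ was evaluated at some $\theta_s$, with $s$ deterministic and $t-1-P_j\le s\le t-1$. Smoothness, Minkowski's inequality, and $1/\beta\le e^{1/M}$ give
$$\sqrt{\mathbb E\|e_t\|^2}\le\sqrt{\beta^{t-1}V_0}\sum_{j<\mu/8}e^{P_j/(2M)}\le\sqrt{\beta^{t-1}V_0}\sum_{j<\mu/8}\sqrt{\frac\mu j}\le\sqrt{\beta^{t-1}V_0}\,\frac\mu{\sqrt2}.$$
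Lemma 1 yields $\mathbb EV_t\le(\alpha+1/(2M))\beta^{t-1}V_0=\beta^tV_0$. Thus, $4M\ln(1/\epsilon)+O(1)$ iterations suffice as $\epsilon\to0$.

Let $f_j$ be the expected fraction of iterations that wait for one of the clients $1,\dots,j$. The mean iteration time is $\sum_j(\tau_j-\tau_{j+1})f_j$. The calendar periods are powers of two, so the calendars are nested. With $x=j/\mu$, this gives
$$Mf_j\le6\sqrt x+\frac2{\ln\max\{8,1/x\}}\le(6\sqrt2+4)\,h(x),$$
where the last step uses (4) and $2+2/x\le\max\{8,1/x\}^2$. Since $4(6\sqrt2+4)<50$, the result follows. ∎

### C. The Optimal Asynchronous Time

For positive integers $A=(A_1,\dots,A_n)$, let $T(A)$ be the unique positive root of
$$\sum_{j=1}^n\psi(A_j/T)=\mu. \tag{12}$$
We construct a protocol for any schedule in which each client's replies arrive in order and $\Delta_j(t)\le A_j$ for all $t$. With $T=T(A)$, put
$$r_j=e^{-A_j/T},\qquad c_j=\frac{1-r_j^2}{2-r_j^2},\qquad \omega_t=e^{2t/T}.$$
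After one preliminary iteration, the PS restarts its clock and sets $p_j(t)=-\nabla L_j(0)$ and $b_j(t)=-\nabla L_j(0)/c_j$ for $t<0$. In every slot $t\ge0$, it computes
$$\begin{aligned}\theta(t)&=\frac{\sum_jc_j\,b_j(t-A_j)}{\mu+\sum_jc_j},\\ a_j(t)&=\frac{2\theta(t)-r_j^2\,b_j(t-A_j)}{2-r_j^2},\\ y_j(t)&=r_j^2\,p_j(t-A_j)+(1-r_j^2)\,a_j(t).\end{aligned} \tag{13}$$

Suppose that client $j$ is queried in slot $t$ and was last queried in slot $t'$, with $t'=-1$ initially. We call $(t',t]$ a *batch*. The query $\bar y$ is the average of $y_j(s)$ over the batch with weights $\omega_s$. When $g=\nabla L_j(\bar y)$ arrives, the PS sets, for every $s$ in the batch,
$$p_j(s)=\bar y-g,\qquad b_j(s)=a_j(s)-\frac{2g}{1-r_j^2}. \tag{14}$$
The age bound ensures that the values with index $t-A_j$ are available in slot $t$.

**Theorem 3.** *On every such schedule, (13)–(14) satisfy*
$$\|\theta(t)-\theta^*\|\le Ce^{-t/T(A)}\|\theta^*\|\qquad(t\ge\max_jA_j),$$
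*where $C$ depends only on $\mu$ and $A$. For fixed response times,*
$$T_{\rm asy}=T(\tau).$$
*If each client may have only one pending query, the optimal time constant lies between $T(\tau)$ and $2T(\tau)$.*

**Proof:** Let $g_j^*=\nabla L_j(\theta^*)$. The recursion has the fixed point
$$\theta=y_j=\theta^*,\quad p_j=\theta^*-g_j^*,\quad b_j=\theta^*-\frac{g_j^*}{c_j},\quad a_j=\theta^*+\frac{r_j^2g_j^*}{1-r_j^2}.$$
In the convergence argument, all variables denote deviations from this point, and $g$ denotes a gradient of $B_j$. The deviations obey the same linear equations. We drop the index $j$ when treating one client, and write $Z=1/(1-r^2)$.

We first bound the server step. Put
$$\nu_j=\psi(A_j/T)=\frac{(1-r_j)^2}{r_j(2-r_j)},\qquad v_j=c_j\big(\theta(t)-b_j(t-A_j)\big)+\nu_j\theta(t).$$
By (12) and (13), $\sum_jv_j=0$. With $\sigma=2/((1+r)(2-r))$, substitution gives
$$a(t)=\sigma\theta(t)+r^2Zv,\qquad r\,b(t-A)=\sigma\theta(t)-r(2-r^2)Zv.$$
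Consequently,
$$r^2\|b(t-A)\|^2-\|a(t)\|^2=-4rZ\langle\theta(t),v\rangle+r^2Z^2\big((2-r^2)^2-r^2\big)\|v\|^2.$$
The last term is nonnegative. Multiply by $\gamma_j\omega_t$, where $\gamma_j=1/(r_jZ_j)$, and sum over $j$. The inner products cancel. Since $r_j^2\omega_t=\omega_{t-A_j}$,
$$\sum_j\gamma_j\omega_t\|a_j(t)\|^2\le\sum_j\gamma_j\omega_{t-A_j}\|b_j(t-A_j)\|^2. \tag{15}$$

We next bound the client step. For a query point with deviation $\bar y$ and gradient deviation $g$, put $p=\bar y-g$, and let $H$ be the value of $B_j$ there minus $\|g\|^2/2$. For two points, (2) reads
$$H'\ge H+\langle g,p'-p\rangle.$$
Taking either point to be $\theta^*$ gives $0\le H\le\langle g,p\rangle$. Combining these inequalities,
$$\langle g,p-r^2p'\rangle\ge H-r^2H'. \tag{16}$$
Let $H(s)$ refer to the query of the batch containing $s$, or to the preliminary query if $s<0$. By (13) and (14),
$$\|a(s)\|^2-\|b(s)\|^2=4Z^2\langle g,\ y(s)-g-r^2p(s-A)\rangle.$$
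In an $\omega$-weighted sum over a batch, $g$ is constant, so $y(s)$ may be replaced by $\bar y$. Apply (16) and sum over all batches answered by slot $t$. The terms $\omega_sH(s)-\omega_{s-A}H(s-A)$ telescope, and $H\ge0$, so
$$\sum_{s=0}^{u_j(t)}\omega_s\big(\|a_j(s)\|^2-\|b_j(s)\|^2\big)\ge-4Z_j^2\sum_{s=-A_j}^{-1}\omega_sH_j(s). \tag{17}$$

Now sum (15) over slots $0,\dots,t-1$, and use (17) with $t-A_j\le u_j(t)\le t-1$. The terms in $b_j(s)$ with $0\le s<t-A_j$ cancel, leaving
$$\sum_j\gamma_j\omega_{t-A_j}\|b_j(t-A_j)\|^2\le\sum_j\gamma_j\sum_{s=-A_j}^{-1}\omega_s\big(\|b_j(s)\|^2+4Z_j^2H_j(s)\big).$$
For $s<0$, smoothness gives $\|b_j(s)\|\le(1+1/c_j)\|\theta^*\|$ and $H_j(s)\le\|\theta^*\|^2/2$. The first line of (13) then proves the convergence bound.

Querying every client in every slot gives $\Delta_j(t)\le\tau_j$, so $T_{\rm asy}\le T(\tau)$. Querying each client as soon as it replies gives $\Delta_j(t)\le2\tau_j$, and $T(2\tau)=2T(\tau)$.

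For the converse, give client $j$ the function of Lemma 2 with $A=\tau_j$ and $\rho=1/T(\tau)$, all on the same copy of $\ell^2$. By (12), $\theta^*=\xi$. By induction, everything that the PS holds in slot $t$ is supported on $[0,t)$. Indeed, a query sent in slot $s$ reveals only coordinates below $s+\tau_j$, and its reply arrives in slot $s+\tau_j$. An output at time $Y$ thus has error at least $e^{-Y/T(\tau)}$. Jensen's inequality gives $t(\epsilon)\ge T(\tau)\ln(1/\epsilon)$. ∎

When all response times equal one, (12) gives the contraction factor $1-(1+\kappa)^{-1/2}$ of [13], [14]. In general, $\psi(u)\sim u^2$ as $u\to0$. Hence, for a fixed profile and $\kappa\to\infty$,
$$T_{\rm asy}\sim\sqrt\kappa\,\Big(\frac1n\sum_j\tau_j^2\Big)^{1/2},\qquad S\sim\sqrt{\frac\kappa n}\sum_j\tau_j\big(\sqrt j-\sqrt{j-1}\big). \tag{18}$$

### D. The Price of Synchrony

We now compare (11) and (12) uniformly in all parameters.

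**Theorem 4.** *In the model of Section II, for all $n\ge2$ and $\kappa\ge1$,*
$$\sup_\tau\frac{T_{\rm syn}}{T_{\rm asy}}=\Theta\Big(\sqrt{1+\ln\min\{n,\kappa\}}+\ln\big(1+\ln\max\{1,n/\kappa\}\big)\Big),$$
*with universal constants. The same holds if asynchronous protocols may have only one pending query per client.*

**Proof:** By Theorems 2 and 3, it suffices to study $S/T(\tau)$. Both quantities are homogeneous and continuous in $\tau$, so we may allow any nonzero profile of nonnegative reals. Put $j_0=\lceil\mu\rceil$ and $W=1+\sum_{j_0<j\le n}1/j$. Comparison with integrals gives
$$\tfrac13(1+\ln\min\{n,\kappa\})\le W\le1+\ln\min\{n,\kappa\}.$$

For the upper bound, scale so that $T(\tau)=1$. Then $\sum_j\tau_j^2\le2\mu$ by (3). For $j\ge j_0$, (4) gives $h(j/\mu)\le\sqrt{2j/\mu}$. By summation by parts and the Cauchy–Schwarz inequality, these indices contribute at most
$$\sqrt{\frac2\mu}\Big(\tau_{j_0}\sqrt{j_0}+\sum_{j>j_0}\frac{\tau_j}{\sqrt j}\Big)\le\sqrt{\frac{2W}\mu}\Big(\sum_j\tau_j^2\Big)^{1/2}\le2\sqrt W$$
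to $S$.

Indices $j<j_0$ exist only if $\mu>1$. For them, $j\psi(\tau_j)\le\mu$ and (4) imply $h(j/\mu)\le\min\{\sqrt2,1/\tau_j\}$. Also, $\tau_1\le\ln(2+2\mu)$. Their contribution is at most
$$\int_0^{\ln(2+2\mu)}\min\{\sqrt2,1/t\}\,dt\le2+\ln(1+\ln\mu).$$

For the lower bound, first take $\tau_j=\sqrt{\mu/\max\{j,j_0\}}$. Then $\tau_j\le1$ and $\sum_j\tau_j^2=\mu W$. Since $\psi(u)\le2u^2$ on $[0,1]$, we have $T(\tau)\le\sqrt{2W}$. By (4),
$$S\ge\frac1{\sqrt{2\mu}}\Big(\tau_{j_0}\sqrt{j_0}+\sum_{j>j_0}\frac{\tau_j}{2\sqrt j}\Big)\ge\frac W{2\sqrt2}.$$
The ratio is at least $\sqrt W/4$.

If $\mu>1$, also consider $\tau_j=\max\{0,\ln(\mu/j)\}$. By (3),
$$\sum_j\psi(\tau_j/2)\le\int_0^\mu\big(\sqrt{\mu/s}-1\big)\,ds=\mu,$$
so $T(\tau)\le2$. For $0\le t<\ln\mu$, the number $N(t)$ of clients with $\tau_j>t$ is at least $\mu e^{-t}/2$. Hence (4) gives
$$S=\int_0^{\ln\mu}h\Big(\frac{N(t)}\mu\Big)dt\ge\int_0^{\ln\mu}\frac{dt}{t+2}\ge\tfrac12\ln(1+\ln\mu).$$
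The larger of the two ratios has the claimed order. ∎

For comparison, a fixed $k<n$ cannot converge in general when the response times are distinct. The best time constant with $k=n$ is $\tau_1h(\kappa)$, by Theorem 3 with iterations as slots. With one very slow client and $\kappa\ge n$, this is of order $\sqrt n$ times $T_{\rm syn}$.

The clients in [1], [3] may also take local steps. To cover this, we let a reply contain any vectors in the smallest coordinate subspace that contains the client's queries up to the one being answered and is invariant under $\nabla L_j$. This allows any number of local gradient or proximal steps at no cost in time.

**Corollary 1.** *With such local training, the optimal time constants lie in $[S/5,\,50S]$ for synchronous protocols and in $[T(\tau)/4,\,T(\tau)]$ for asynchronous protocols. Thus, Theorem 4 continues to hold.*

**Proof:** Only the lower bounds need proof. Given $\rho$ and $A$, extend the formula for $\xi_m$ to $m<0$, and interpret $y_m=\xi_m$ there. For $\sigma\in\{0,1\}$, define
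$$Q^\sigma(y)=\frac14\sum_{m\ge0:\ \lfloor m/A\rfloor\equiv\sigma\ (\mathrm{mod}\ 2)}(y_m-y_{m-A})^2.$$
The terms of $Q^\sigma$ involve disjoint coordinates. Hence it is $1$-smooth, and local training extends a support $[0,t)$ at most to $[0,t+A)$. Also,
$$\nabla(Q^0+Q^1)(\xi)=-\chi(\rho A)\xi.$$
When $A=1$, local training on $Q^1$ preserves every support $[0,2N)$, and on $Q^0$ it stays within $[0,2N+2)$. We will use $\chi(su)\le s^2\chi(u)$ for $0\le s\le1$.

In the synchronous case, repeat the proof of Theorem 2 with $i=\min\{j,\lfloor n/2\rfloor\}\ge j/3$. On copy $j$, give $Q^0$ to the $i$ slowest clients and $Q^1$ to the $i$ fastest, with $A=1$ and $i\chi(\rho)=\mu$. By (3), $\rho\le\sqrt6/h(j/\mu)$. The error on this copy is at least $e^{-2\rho N_j}$, which gives the lower bound $S/(2\sqrt6)\ge S/5$.

In the asynchronous case, we use two instances, with unused clients given zero loss. In the first, clients $2i-1$ and $2i$ hold $Q^0$ and $Q^1$ with $A=\tau_{2i}$, where $\sum_{i\le n/2}\chi(\rho\tau_{2i})=\mu$. The error at time $t$ is at least $e^{-\rho t}$. In the second, clients $1$ and $2$ hold $Q^0$ and $Q^1$ with $A=1$ and decay rate $\rho_1$, where $\chi(\rho_1)=\mu$. The support at time $t$ lies in $[0,2\lfloor t/\tau_1\rfloor)$.

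The time constant is therefore at least $1/\bar\rho$, where $\bar\rho=\min\{\rho,2\rho_1/\tau_1\}$. Since $\sum_{j\ge2}\chi(\rho\tau_j)\le2\mu$,
$$\sum_j\psi(\bar\rho\tau_j/4)\le2\chi(\rho_1/2)+2\sum_{j\ge2}\chi(\rho\tau_j/4)\le\frac\mu2+\frac\mu4.$$
Hence $T(\tau)\le4/\bar\rho$. ∎

Finally, we add exponential availability and uplink delays, as in [3], with client-specific parameters.

**Corollary 2.** *Let $\kappa\ge n$. Suppose that each response of client $j$ takes $\tau_j$ plus two fresh independent exponential delays, each with mean at most $a\tau_j$. Then the time constant of the protocol in Theorem 1 is within a factor $C(a)$ of the best synchronous one, and within $C(a)\sqrt{\ln n}$ of the best asynchronous one. Here, $C(a)$ depends only on $a$.*

**Proof:** Delaying replies preserves the converses of Theorems 2 and 3. By the proof of Theorem 4, it suffices to bound the time constant by a multiple of $S$ depending only on $a$.

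Let $R(t)$ count the response times in an iteration that exceed $t$, and let $N(t)=|\{j:\tau_j>t\}|$. Since $\kappa\ge n$, the rule of Theorem 1 coincides with (10). The mean iteration time is thus $\int_0^\infty\mathbb E\sqrt{R(t)/n}\,dt$.

A response of client $j$ exceeds $i\tau_j$ with probability at most $q_i=\min\{1,2e^{-(i-1)/(2a)}\}$. Grouping the clients by $i=\lfloor t/\tau_j\rfloor$ gives $\mathbb ER(t)\le\sum_{i\ge0}q_iN(t/(i+1))$. By concavity and subadditivity of the square root, the mean iteration time is at most
$$\sum_{i\ge0}(i+1)\sqrt{q_i}\int_0^\infty\sqrt{N(t)/n}\,dt\le S\sqrt{2/\kappa}\,\sum_{i\ge0}(i+1)\sqrt{q_i},$$
where we used (4). The series converges. By Theorem 1, the time constant is at most $12\sqrt\kappa$ times the mean iteration time. ∎

## IV. Numerical Results

We evaluate the limits in (18) for $n=100$. The entries below are values of the formulas divided by $\sqrt\kappa$, not simulation results.

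| Response times | Asynchronous optimum | Synchronous lower bound $S$ | Always wait for all |
|---|---|---|---|
| All equal to 1 | 1.00 | 1.00 | 1 |
| One equals 10, the rest 1 | 1.41 | 1.90 | 10 |
| Ten equal 10, the rest 1 | 3.30 | 3.85 | 10 |

The column for $S$ also equals the mean iteration time under rule (10). With one straggler, that rule waits for it in one iteration out of ten on average, and the mean iteration time falls from $10$ to $1.9$. We have not optimized the factor $50$ in Theorem 2, so the table does not establish an overall speedup of our synchronous update at this size.

By the Cauchy–Schwarz inequality, the largest limiting value of $S/T_{\rm asy}$ over all profiles is
$$\Big(\sum_{j=1}^n\big(\sqrt j-\sqrt{j-1}\big)^2\Big)^{1/2}.$$
This is about $1.47$ for $n=100$ and $2.11$ for $n=10^6$. The maximizing profile has $\tau_j\propto\sqrt j-\sqrt{j-1}$. Thus, the growth in Theorem 4 comes from stragglers at many different time scales.

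## V. Conclusion

We studied earliest-$k$ communication when clients differ in both speed and data. For smooth, strongly convex losses, exact gradients, fixed response times, and zero-respecting protocols, we found the optimal synchronous training time constant within a universal factor and the asynchronous one exactly. Varying $k$ makes earliest-$k$ iterations order-optimal among synchronous protocols, even against unlimited local training. For $\kappa\ge n$, synchrony itself costs a factor of order $\sqrt{\log n}$ in the worst case. We have not determined the exact synchronous constant, and our results do not cover gradient noise, drifting data, or nonconvex losses.
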